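\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newcommand{\ju}{\mathrm{j}}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\wb}[1]{\widetilde{\bm{#1}}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Snapshot Complexity of Harmonic Retrieval of Non-circular Signals,\\ up to Polynomial Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to polynomial factors, how many snapshots are needed to retrieve a given set of frequencies, and how much non-circularity saves. We consider independent Gaussian sources, a uniform array of $M$ sensors, and white noise of known power. Set $\alpha=1$ for circular sources, $\alpha=3/2$ for sources with unknown non-circularity rates ($M$ odd), and $\alpha=2$ for strictly non-circular sources. The source parameters are drawn from an inverse-polynomially small cube around an arbitrary nominal value. Let $\nu$ be the smallest singular value of the Vandermonde matrix of the nominal frequencies with $\alpha(M-1)$ rows. We prove that $\epsilon^{-2}\nu^{-4/\alpha}$ snapshots are necessary and sufficient for a small error $\epsilon$. The neglected factor is a polynomial of absolute degree in $M$, the inverse separation and the range of the source and noise powers, whereas $\nu$ can be exponentially small. Hence, non-circularity both lengthens the aperture by the factor $\alpha$ and takes the $\alpha$-th root of the snapshot cost. The lower bound holds for every estimator. The upper bound is attained by Toeplitz-Hankel covariance reconstruction and a matrix pencil, even when only $O(\sqrt M)$ suitably chosen sensors are kept.
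\end{abstract}

\section{Introduction}
A non-circular (NC) signal has a nonzero pseudo-covariance, which carries frequency information in addition to the covariance. Subspace methods exploit it through an augmented steering vector \cite{Charge,Abeida,Haardt}. For uncorrelated strictly NC sources, Zhang, Wang, Tian, Leus and Zhang \cite{Zhang} recover the augmented covariance from compressed data by low-rank Toeplitz-Hankel covariance reconstruction (LRTHCR). They bound the covariance error and attribute better resolution and sample efficiency to the longer steering vector. This leaves a basic question open. For a given set of frequencies, how many snapshots are needed, and how does this number depend on non-circularity?

Existing answers concern particular geometries. Steinwandt et al.\ \cite{Steinwandt} compute the NC gain in the Cram\'er-Rao bound for two close sources, and describe an arbitrary number of sources as very challenging. Without NC structure, sharp results are known for separated frequencies \cite{Moitra} and for clusters of bounded size \cite{Lee,BGY}. ESPRIT also has upper bounds in terms of Vandermonde singular values \cite{Li,Huang}. For deterministic complex amplitudes, the role of the phases has been quantified for two sources \cite{He}. Closest to our lower bound is the work of Wen et al.\ \cite{Wen}, who find the Bayes risk of one shrinking cluster with random phases. Their result is sharp up to constants, but the number of sources is fixed and the constants depend on it. To our knowledge, no matching bounds are available for arbitrary frequency sets whose size grows with the array.

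In this paper we give such bounds, up to polynomial factors, for independent Gaussian sources in white noise of known power. We work in the sense of smoothed analysis \cite{Spielman}: the nominal parameters are arbitrary, and the true ones are slightly perturbed at random. Some such assumption is needed, since the NC gain can vanish for exceptional phases \cite{Steinwandt}. Theorem~\ref{thm:main} shows that one Vandermonde singular value then governs the problem, for circular, general NC and strictly NC sources. It also shows that LRTHCR, followed by a suitable pencil, cannot be improved by more than a polynomial factor.

The main step is Theorem~\ref{thm:root}. Attaching random $d$-vectors to the columns of an $m$-row Vandermonde matrix gives, up to polynomial factors, the $d$-th root of the smallest singular value of the $dm$-row matrix. Almost-sure rank results for such Khatri-Rao products are classical \cite{Jiang}, and polynomial bounds are known when all factors are randomly perturbed \cite{Bhaskara}. Here the Vandermonde factor is fixed and may be exponentially ill-conditioned.

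\textit{Notations:} Bold letters denote vectors and matrices, and $\ju=\sqrt{-1}$. The symbols $(\cdot)^T$, $(\cdot)^*$, $(\cdot)^H$ and $\otimes$ stand for transpose, conjugate, conjugate transpose and Kronecker product. $\nm{\cdot}$ is the Euclidean or spectral norm, and $\nm{\cdot}_\infty$ is the maximum modulus on the unit circle. Let $\bm a_m(z)=[1,z,\dots,z^{m-1}]^T$. For a set $X$ of $K$ distinct points on the unit circle, $\nu_m(X)$ is the $K$-th singular value of $[\bm a_m(z)]_{z\in X}$, with $\nu_m(X)=0$ if $K>m$.

\section{Signal Model}
We observe
\begin{equation}\label{eq:model}
\bm y(t)=\bm J\bm x(t)+\bm n(t),\qquad \bm x(t)=\sum_{k=1}^K s_k(t)\bm a_M(z_k),\qquad z_k=e^{\ju2\pi f_k},\qquad t=1,\dots,L,
\end{equation}
where $M\ge2$ and $\bm J\in\mathbb C^{N\times M}$, $N\le M$, is known. Sources, noise and snapshots are independent, zero-mean and Gaussian. The noise is circular with known covariance $\sigma^2\bm I$, and
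\[
\mathbb E|s_k(t)|^2=r_k,\qquad \mathbb E s_k(t)^2=\kappa_kr_ke^{2\ju\phi_k},\qquad 0\le\kappa_k\le1 .
\]
The number $K$ is known, and all sources belong to one known class in the following table. Here $\psi_k=\phi_k+\pi(M-1)f_k$ is the phase at the array center.
\begin{center}
\begin{tabular}{llccll}
\hline
Class & Unknowns & $\alpha$ & $(d_1,d_2)$ & $\bm u_k^T$ & $\bm v_k^T$\\ \hline
Circular ($\kappa_k=0$) & $f_k,r_k$ & $1$ & $(1,1)$ & $1$ & $1$\\
General NC & $f_k,r_k,\phi_k,\kappa_k$ & $3/2$ & $(1,3)$ & $1$ & $[1,\kappa_k\cos2\psi_k,\kappa_k\sin2\psi_k]$\\
Strictly NC ($\kappa_k=1$) & $f_k,r_k,\phi_k$ & $2$ & $(2,2)$ & $[\cos\psi_k,\sin\psi_k]$ & $[\cos\psi_k,\sin\psi_k]$\\ \hline
\end{tabular}
\end{center}
In the general NC class we assume that $M$ is odd. Then $n=\alpha(M-1)$, $m_1=n/d_1$ and $m_2=n/d_2$ are integers in every class, and
\begin{equation}\label{eq:dims}
1/d_1+1/d_2=2/\alpha,\qquad m_1+m_2=2M-2 .
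\end{equation}

The covariance $\bm R_x$ is Toeplitz and the pseudo-covariance $\bm C_x$ is Hankel. Their entries are, respectively,
\[
\mu_l=\sum_kr_kz_k^l,\qquad \chi_l=\sum_k\kappa_kr_ke^{2\ju\psi_k}z_k^l,\qquad |l|\le M-1 .
\]
Put $\chi_l^+=(\chi_l+\chi_{-l}^*)/2$ and $\chi_l^-=(\chi_l-\chi_{-l}^*)/(2\ju)$. For the three classes in turn, define the $d_1\times d_2$ matrices
\begin{equation}\label{eq:Gdef}
\bm G_l=\mu_l,\qquad \bm G_l=[\mu_l,\chi_l^+,\chi_l^-],\qquad
\bm G_l=\frac12\begin{bmatrix}\mu_l+\chi_l^+&\chi_l^-\\ \chi_l^-&\mu_l-\chi_l^+\end{bmatrix}.
\end{equation}
Within its class, the sequence $\bm G=(\bm G_l)$ determines $\bm R_x$ and $\bm C_x$ linearly, and
\begin{equation}\label{eq:G}
\bm G_l=\sum_{k=1}^Kr_kz_k^l\,\bm u_k\bm v_k^T,\qquad |l|\le M-1 .
\end{equation}
The error of an estimate of $\{f_k\}$ is the largest wrap-around distance under the best matching.

\section{Proposed Method}\label{sec:method}
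The estimator has two stages. The first is the program of \cite{Zhang}, and the second is a block version of the matrix pencil method \cite{Hua,Moitra}.

\subsection{Toeplitz-Hankel Covariance Reconstruction}
Let $\bm J$ select the sensors in a set $\Omega\subset\{0,\dots,M-1\}$ with complete sum and difference co-arrays:
\begin{equation}\label{eq:coarray}
\Omega+\Omega=\{0,\dots,2M-2\},\qquad \Omega-\Omega\supset\{0,\dots,M-1\}.
\end{equation}
The full array qualifies. So does the set of at most $3q$ sensors, $q=\lceil\sqrt M\rceil$, formed by the first $q$ indices, the last $q$ indices and the multiples of $q$.

Let $\bm R_a=[\bm R_x,\bm C_x;\bm C_x^*,\bm R_x^*]$ and $\bm J'=\mathrm{blkdiag}(\bm J,\bm J)$. Let $\hat{\bm R}_z$ be the sample covariance of $[\bm y^T,\bm y^H]^T$. For any $0\le\tau\le L^{-1/2}$, compute
\begin{equation}\label{eq:LRTHCR}
\wb R_a=\arg\min_{\bm R\succeq0}\ \tau\,\mathrm{Tr}(\bm R)+\tfrac12\nm{\hat{\bm R}_z-\sigma^2\bm I-\bm J'\bm R\bm J'^T}_F^2
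\end{equation}
over matrices $\bm R=[\bm T,\bm H;\bm H^*,\bm T^*]$ with $\bm T$ Hermitian Toeplitz and $\bm H$ Hankel. Applying \eqref{eq:Gdef} to its entries gives estimates $\wb G_l$.

\subsection{Harmonic Retrieval}
For $b=0,1$, form the $n\times n$ block Hankel matrix
\[
\wb H_b=\big[\wb G_{i+i'+b-(M-1)}\big]_{0\le i<m_1,\ 0\le i'<m_2}.
\]
Let $\bm U\bm\Sigma\bm V^H$ be the rank-$K$ truncated singular value decomposition of $\wb H_0$. The frequency estimates are the arguments of the eigenvalues of $\bm\Sigma^{-1}\bm U^H\wb H_1\bm V$, divided by $2\pi$.

\section{Performance Guarantee}
One number $Q\ge\max(2M,100)$ controls all polynomial factors. Let $\bm p$ be the vector of unknowns. We draw $\bm p$ once, uniformly from a cube $\mathcal B$ of side $Q^{-4}$ inside the parameter range of the class. We assume that:
\begin{itemize}
\item the nodes $X^0=\{z_1^0,\dots,z_K^0\}$ at the center of $\mathcal B$ satisfy $|z_i^0-z_k^0|\ge1/Q$ for $i\ne k$;
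\item $\sigma^2$ and all source powers in $\mathcal B$ lie in $[1/Q,Q]$.
\end{itemize}
The center is otherwise arbitrary. In particular, the nominal phases may all coincide. Probabilities refer to $\bm p$ and the data together.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Under the above assumptions, let $\nu=\nu_{\alpha(M-1)}(X^0)$ and $0<\epsilon\le Q^{-C}$.
\begin{enumerate}
\item[(a)] Suppose that \eqref{eq:coarray} holds, $K\le\alpha(M-1)$, and
\[
L\ge Q^{C}\epsilon^{-2}\nu^{-4/\alpha}.
\]
Then the estimator of Section~\ref{sec:method} has error at most $\epsilon$ with probability at least $1-1/Q$.
\item[(b)] Let $\bm J$ be any matrix with $\nm{\bm J}\le Q$, and suppose that
\[
L\le Q^{-C}\epsilon^{-2}\nu^{-4/\alpha}.
\]
Then every estimator, even one that knows $\mathcal B$, has error at most $\epsilon$ with probability at most $1/Q$. If $K>\alpha(M-1)$, this holds for every $L$.
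\end{enumerate}
\end{theorem}
\noindent The proof occupies Sections~\ref{sec:root} and~\ref{sec:proof}.

\begin{remark}[The NC gain]
Let $L_\alpha(M)$ be the fewest snapshots with which some estimator on the full array attains error $\epsilon$ with probability $1/2$. Fix the nominal frequencies, with $K\le n$ and $Q\ge2n+2$. Applying the theorem to two classes gives
\[
\epsilon^2L_\alpha(M)=Q^{O(1)}\big(\epsilon^2L_1(\alpha(M-1)+1)\big)^{1/\alpha}.
\]
Thus strictly NC sources on $M$ sensors cost about the square root of what circular sources cost on $2M-1$ sensors. The gain therefore exceeds that of doubling the array. A substantial gain also remains when the rates are unknown and less than one.
\end{remark}

\begin{remark}[Examples]
For fixed $K<M$ and equal spacing $\Delta\to0$, one has $\nu\asymp\Delta^{K-1}$ \cite{BDGY}. Take $Q\asymp1/\Delta$ and $\epsilon=Q^{-C}$. The three classes then need $\Delta^{-4K+O(1)}$, $\Delta^{-8K/3+O(1)}$ and $\Delta^{-2K+O(1)}$ snapshots, where $O(1)$ is bounded independently of $K$ and $M$.

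Next, let $K\le n$ grow in proportion to $M$, with equal spacing $\gamma/M$ and $\gamma<1/\alpha$ fixed. Then $\nu$ is exponentially small in $M$; see \cite{Moitra,Barnett,Shah} for such matrices. With $Q$ and $1/\epsilon$ polynomial in $M$, the theorem gives $\log L_\alpha=(4/\alpha)\log(1/\nu)+O(\log M)$.
\end{remark}

\begin{remark}[Scope]
The bounds are uniform in the nominal phases. Averaging over these phases gives the same theorem for independent uniform phases on $[0,\pi)$. We have not optimized $C$, so the theorem separates the classes when $\nu$ is below a fixed power of $1/Q$. It does not replace constant-factor results for a few sources.
\end{remark}

\section{Conditioning of the Enlarged Manifold}\label{sec:root}
We write $x\lesssim y$ if $x\le Q^{C}y$ for a constant $C$, and $x\approx y$ if also $y\lesssim x$. Such a bound holds \emph{with high probability} (w.h.p.) if, for each $c>0$, it holds with probability at least $1-Q^{-c}$ for some $C=C(c)$. Any $Q^{O(1)}$ bounds with common constants hold simultaneously w.h.p.

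Call a random $\bm v\in\mathbb R^d$ \emph{diffuse} if $\nm{\bm v}\lesssim1$ and $|\bm\xi^T\bm v|\gtrsim1$ w.h.p.\ for each unit $\bm\xi\in\mathbb C^d$, with constants independent of $\bm\xi$. A uniform unit vector is diffuse, as is the constant $1$ when $d=1$. Constants in this section depend only on $d$ and on the constants in this definition.

\begin{theorem}\label{thm:root}
Let $Q\ge100$ and $K\le dm<Q$. Let $X^0$ be $K$ points on the unit circle at mutual distance at least $1/Q$, and let $z_k$ be points on the circle with $|z_k-z_k^0|\le4Q^{-4}$. If $\bm v_1,\dots,\bm v_K\in\mathbb R^d$ are independent and diffuse, then w.h.p.
\[
\smin\big([\bm a_m(z_k)\otimes\bm v_k]_{k=1}^K\big)\approx\nu_{dm}(X^0)^{1/d}.
\]
\end{theorem}

We first add nodes by the classical device of Fekete points. For a finite set $Z$ and $z\in Z$, let $D_z=\prod_{z'\in Z\setminus\{z\}}|z-z'|$, and let $\ell_z$ be the Lagrange basis polynomial of $z$.

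\begin{lemma}\label{lem:pad}
Let $K\le h\le Q$. There is a set $Z\supset X^0$ of $h$ points on the unit circle, at mutual distance at least $1/Q$, such that
\begin{enumerate}
\item[(i)] $\nm{\ell_z}_\infty\lesssim1/\nu_h(X^0)$ for all $z\in Z$;
\item[(ii)] $\min_{x\in X^0}D_x/D_y\lesssim\nu_{h-1}(X^0)$ for all $y\in Z\setminus X^0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $Y=Z\setminus X^0$ to maximize the modulus of the Vandermonde determinant of $Z$. Moving $y\in Y$ to $z$ multiplies the determinant by $\ell_y(z)$, so $\nm{\ell_y}_\infty=1$. Bernstein's inequality gives $|\ell_y'|\le h-1$ on the closed disc. Since $\ell_y$ is $1$ at $y$ and $0$ at the other nodes, the separation follows.

For $x\in X^0$, the pseudo-inverse of the Vandermonde matrix gives a polynomial $P_x$ of degree less than $h$ that is $1$ at $x$ and $0$ on the rest of $X^0$, with $\nm{P_x}_\infty\le\sqrt h/\nu_h(X^0)$. Now $\ell_x=P_x-\sum_{y\in Y}P_x(y)\ell_y$ and $\nu_h(X^0)\le\sqrt h$. This proves (i).

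Fix $y\in Y$. The polynomial $\ell_y(z)/((z-x)\ell_y'(x))$ has degree $h-2$, equals $1$ at $x$, and vanishes on the rest of $X^0$. Since $|\ell_y'(x)|=D_x/(D_y|x-y|)$, its maximum modulus is at most $2hD_y/D_x$. The coefficient vectors of these $K$ polynomials form a left inverse of the $(h-1)$-row Vandermonde matrix. Its norm is at most $2h\sqrt K\,D_y/\min_xD_x$, which proves (ii).
\end{proof}

The next lemma is the core of the paper. It finds the size of every entry of the null vector when there is one column too many.

\begin{lemma}\label{lem:null}
Let $n=dm<Q$, and let $z_0,\dots,z_n$ be points on the unit circle at mutual distance at least $Q^{-3}$. Put $D_i=\prod_{l\ne i}|z_i-z_l|$ and $\bm b_i=\bm a_m(z_i)\otimes\bm v_i$, where the $\bm v_i$ are independent and diffuse. Almost surely any $n$ of the $\bm b_i$ are linearly independent, so that vectors $\bm\xi_{ik}\in\mathbb C^d$ are uniquely defined by
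\begin{equation}\label{eq:xi}
\bm a_m(z_k)\otimes\bm e+\sum_{i\ne k}(\bm\xi_{ik}^T\bm e)\,\bm b_i=\bm0\qquad\text{for all }\bm e\in\mathbb C^d .
\end{equation}
W.h.p.\ there is a relation $\sum_iw_i\bm b_i=\bm0$ such that, for all $i$ and all $k\neq i$,
\begin{equation}\label{eq:null}
|w_i|\approx D_i^{-1/d},\qquad \nm{\bm\xi_{ik}}\lesssim(D_k/D_i)^{1/d},\qquad \nm{\bm F_i}\lesssim|w_i|.
\end{equation}
Here $\bm F_i$ is the constant term of the Laurent expansion at $z_i$ of $\bm F(z)=\sum_lw_l\bm v_l/(z-z_l)$.
\end{lemma}
\begin{proof}
\emph{Step 1: the use of randomness.} The determinant of $n$ of the $\bm b_i$ is multilinear in the $\bm v_i$. It is nonzero when each standard basis vector is used $m$ times. A diffuse vector avoids any given hyperplane almost surely, so by induction the determinant is almost surely nonzero. The relation $\bm w$ is then unique up to scale and has no zero entry. Taking $\bm e=\bm v_k$ in \eqref{eq:xi} gives $w_i/w_k=\bm\xi_{ik}^T\bm v_k$. Since $\bm\xi_{ik}$ is independent of $\bm v_k$, w.h.p.
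\begin{equation}\label{eq:small}
\nm{\bm\xi_{ik}}\lesssim|w_i/w_k|\qquad\text{for all pairs }i\ne k .
\end{equation}
The rest of the proof is deterministic on this event.

\emph{Step 2: an approximate $d$-th root.} Number the nodes in cyclic order, set $\delta=Q^{-4}$, and let
\[
P(z)=\prod_{a=1}^m\big(z-(1+\delta)z_{ad}\big).
\]
We claim that
\begin{equation}\label{eq:P}
|P(z_i)|^d\approx D_i,\qquad |P'(z_i)/P(z_i)|\lesssim1 .
\end{equation}
The second bound is immediate. For the first, consider $g(z)=\log|z_i-(1+\delta)z|$ on the circle. Its maximum modulus and its total variation are $O(\log Q)$. Grouping $z_1,\dots,z_n$ into consecutive blocks of $d$ nodes gives
\[
\sum_{l=0}^ng(z_l)=d\sum_{a=1}^mg(z_{ad})+O(d\log Q)=d\log|P(z_i)|+O(d\log Q).
\]
Also, $|z_i-(1+\delta)z_l|^2=(1+\delta)|z_i-z_l|^2+\delta^2$. By the separation, the left side is therefore $\log D_i+\log\delta+O(1)$. This proves \eqref{eq:P}.

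\emph{Step 3: a determinant identity.} Choose $k$ to maximize $|w_kP(z_k)|$, and put
\[
\rho_i=\frac{|w_iP(z_i)|}{|w_kP(z_k)|}\le1,\qquad
\bm T(z)=\bm I+\sum_{i\ne k}\frac{z-z_k}{z-z_i}\,\bm v_i\bm\xi_{ik}^T .
\]
Equation \eqref{eq:xi} says that the first $m$ coefficients of the expansion of $\bm T(z)/(z-z_k)$ at infinity vanish. Hence $\bm T(z)=O(z^{-m})$ and $\det\bm T(z)=O(z^{-n})$. The residues of $\bm T$ have rank at most one, so $\det\bm T$ has at most simple poles at the $n$ points $z_i$, $i\ne k$. Since $\bm T(z_k)=\bm I$, we obtain
\begin{equation}\label{eq:det}
\det\bm T(z)=\prod_{i\ne k}\frac{z_k-z_i}{z-z_i}.
\end{equation}
Furthermore, $P(z)\bm T(z)/(z-z_k)$ vanishes at infinity, and so equals the sum of its polar parts. That is,
\begin{equation}\label{eq:S}
\bm S(z):=\frac{P(z)}{P(z_k)}\bm T(z)=\bm I+\sum_{i\ne k}\frac{z-z_k}{z-z_i}\,\frac{P(z_i)}{P(z_k)}\,\bm v_i\bm\xi_{ik}^T .
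\end{equation}

\emph{Step 4: comparing residues.} Fix $i\ne k$. By \eqref{eq:P} and \eqref{eq:det}, the residue of $\det\bm S$ at $z_i$ has modulus
\[
\Big|\frac{P(z_i)}{P(z_k)}\Big|^d\,\frac{D_k}{D_i}\,|z_i-z_k|\approx1 .
\]
Let $\bm S_i(z)$ be the right side of \eqref{eq:S} without its $i$-th term. By the rank-one update formula for determinants, the same residue equals
\[
(z_i-z_k)\frac{P(z_i)}{P(z_k)}\,\bm\xi_{ik}^T\,\mathrm{adj}(\bm S_i(z_i))\,\bm v_i .
\]
By \eqref{eq:small}, $|P(z_l)/P(z_k)|\,\nm{\bm\xi_{lk}}\lesssim\rho_l\le1$ for every $l\ne k$. Thus $\nm{\bm S_i(z_i)}\lesssim1$, and the residue is $\lesssim\rho_i$ in modulus. It follows that $\rho_i\gtrsim1$ for every $i$. After scaling $\bm w$ we have $|w_iP(z_i)|\approx1$, which with \eqref{eq:small} and \eqref{eq:P} gives the first two bounds in \eqref{eq:null}.

Finally, $\bm F(z)=O(z^{-m-1})$ at infinity, so $P(z)\bm F(z)=\sum_lw_lP(z_l)\bm v_l/(z-z_l)$. Comparing constant terms at $z_i$ gives
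\[
P(z_i)\bm F_i+P'(z_i)w_i\bm v_i=\sum_{l\ne i}\frac{w_lP(z_l)\bm v_l}{z_i-z_l}.
\]
The right side and the second term on the left have norm $\lesssim1$. Hence $\nm{\bm F_i}\lesssim1/|P(z_i)|\approx|w_i|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:root}]
Write $n=dm$ and $\nu=\nu_n(X^0)$. Every added node below receives an independent diffuse vector. We use the following observation.
\begin{quote}
$(\ast)$ In a set of at most $Q$ nodes at mutual distance at least $Q^{-2}$, replacing each $z_k^0$ by $z_k$ changes every distance by a relative amount at most $8Q^{-2}$. So it changes each $D_z$ by at most a factor of $2$.
\end{quote}

For the lower bound, take $Z$ from Lemma~\ref{lem:pad} with $h=n$. There is a rotated copy $y_1,\dots,y_m$ of the $m$-th roots of unity at distance at least $Q^{-2}$ from $Z$. Indeed, each node excludes rotation angles of total length at most $6Q^{-2}$, and $6nQ^{-2}<2\pi/m$. In the set $Z\cup\{y_a\}$ we have $D_{y_a}/D_z=|\ell_z(y_a)|\lesssim1/\nu$, where $\ell_z$ refers to $Z$.

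Now move $X^0$ to the actual nodes, and let $\bm B$ be the $n\times n$ matrix of the vectors $\bm b_i$ of $Z$. Apply Lemma~\ref{lem:null} to each set $Z\cup\{y_a\}$. By $(\ast)$, \eqref{eq:xi} and \eqref{eq:null}, w.h.p.
\[
\nm{\bm B^{-1}(\bm a_m(y_a)\otimes\bm e)}\lesssim\nu^{-1/d}\nm{\bm e}\qquad\text{for all }a\text{ and }\bm e .
\]
The vectors $\bm a_m(y_a)/\sqrt m$ form an orthonormal basis, so $\nm{\bm B^{-1}}\lesssim\nu^{-1/d}$. Deleting the added columns cannot decrease the smallest singular value.

For the upper bound, use Lemma~\ref{lem:pad} with $h=n+1$, move the nodes, and take $\bm w$ from Lemma~\ref{lem:null}. The part of $\bm w$ on the original nodes has norm $\gtrsim(\min_xD_x)^{-1/d}$. Its image is $-\sum_yw_y\bm b_y$, summed over the added nodes, and has norm $\lesssim\max_yD_y^{-1/d}$. By Lemma~\ref{lem:pad}(ii) and $(\ast)$, the ratio of these norms is $\lesssim\nu^{1/d}$.
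\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Note first that $n+1\le Q$, $K\lesssim1$ and $|z_k-z_k^0|\le\pi Q^{-4}$. Given the frequencies and powers, the phases $\psi_k$ and the unknown rates $\kappa_k$ are independent and uniform on intervals of length $Q^{-4}$.

The vectors $\bm u_k$ and $\bm v_k$ are then diffuse, with absolute constants. To check this it suffices to take $\bm\xi$ real. For $d=2$, we have $|\cos(\psi_k-\psi)|\gtrsim1$ w.h.p.\ for any fixed $\psi$. For $d=3$,
\[
\bm\xi^T\bm v_k=\xi_0+\kappa_k(\xi_1\cos2\psi_k+\xi_2\sin2\psi_k).
\]
If $\nm{(\xi_1,\xi_2)}\le|\xi_0|/2$, this has modulus at least $|\xi_0|/2\gtrsim1$. Otherwise the coefficient of $\kappa_k$ has modulus $\gtrsim1$ w.h.p., and the randomness of $\kappa_k$ gives the claim.

\subsection{Achievability}
Let $\bm E=\hat{\bm R}_z-\mathbb E\hat{\bm R}_z$, with the expectation taken given $\bm p$, and let $\bm\Delta=\bm J'(\wb R_a-\bm R_a)\bm J'^T$. The fourth moments of the data are $\lesssim1$, so Markov's inequality gives $\nm{\bm E}_F\lesssim L^{-1/2}$ w.h.p. Feasible matrices in \eqref{eq:LRTHCR} have constant diagonal, so
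\[
|\mathrm{Tr}(\wb R_a-\bm R_a)|=(M/N)|\mathrm{Tr}\,\bm\Delta|\le2M\nm{\bm\Delta}_F .
\]
Comparing the objective at $\wb R_a$ and at $\bm R_a$ yields $\nm{\bm\Delta}_F\le2\nm{\bm E}_F+4M\tau$. By \eqref{eq:coarray}, every entry of $\wb R_a-\bm R_a$ occurs in $\bm\Delta$. Hence $\nm{\wb H_b-\bm H_b}\lesssim L^{-1/2}$ w.h.p., where $\bm H_b$ is formed from the true $\bm G_l$.

By \eqref{eq:G}, $\bm H_b=\bm X\bm Z^b\bm Y$, where $\bm Z=\mathrm{diag}(z_k)$ and
\[
\bm X=[\bm a_{m_1}(z_k)\otimes\bm u_k]_k,\qquad
\bm Y=\mathrm{diag}(r_kz_k^{1-M})\,[\bm a_{m_2}(z_k)\otimes\bm v_k]_k^T .
\]
Theorem~\ref{thm:root} and \eqref{eq:dims} give $\smin(\bm X)\smin(\bm Y)\gtrsim\nu^{2/\alpha}$ w.h.p. Therefore
\[
\epsilon_0:=\frac{\max_b\nm{\wb H_b-\bm H_b}}{\smin(\bm X)\smin(\bm Y)}\lesssim L^{-1/2}\nu^{-2/\alpha}.
\]
For $C$ large enough, $\epsilon_0\le\epsilon\le1/(10Q)$ with probability at least $1-1/Q$.

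It remains to perturb the pencil without losing a further condition number. The argument follows \cite{Moitra}; a similar refinement for ESPRIT appears in \cite{Huang}. By Weyl's inequality, $\smin(\bm\Sigma)\ge(1-\epsilon_0)\smin(\bm X)\smin(\bm Y)$. Since $\bm U=\wb H_0\bm V\bm\Sigma^{-1}$, the component of $\bm U$ orthogonal to the range of $\bm X$ has norm at most $\epsilon_0/(1-\epsilon_0)\le1/9$. Both spaces have dimension $K$, so $\smin(\bm U^H\bm X)^2\ge\frac{80}{81}\smin(\bm X)^2$. Likewise, $\smin(\bm Y\bm V)^2\ge\frac{80}{81}\smin(\bm Y)^2$. Thus
\[
\bm U^H\wb H_b\bm V=(\bm U^H\bm X)(\bm Z^b+\bm E_b)(\bm Y\bm V),\qquad \nm{\bm E_b}\le\tfrac{81}{80}\epsilon_0 .
\]
It follows that $\bm\Sigma^{-1}\bm U^H\wb H_1\bm V$ is similar to $(\bm I+\bm E_0)^{-1}(\bm Z+\bm E_1)$, which is within $3\epsilon_0$ of $\bm Z$. The discs of radius $3\epsilon_0$ around the $z_k$ are disjoint. By the Bauer-Fike theorem and continuity, each contains exactly one eigenvalue. The frequency error is thus at most $\epsilon_0$, which proves (a).

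\subsection{A Direction of Little Information}
Regard $\bm G(\bm p)$ as a real vector, and let $\bm\Gamma(\bm p)$ be its Jacobian.

\begin{lemma}\label{lem:tangent}
There is an index $k$, depending only on $X^0$ and $n$, such that w.h.p.\ some real vector $\bm g$ has $f_k$-coordinate $1$ and satisfies
\[
\nm{\bm g}\lesssim1,\qquad \nm{\bm\Gamma(\bm p)\bm g}\lesssim\nu^{2/\alpha}.
\]
\end{lemma}
\begin{proof}
If $K\le n$, extend $X^0$ to $n+1$ nodes by Lemma~\ref{lem:pad}. If $K>n$, keep any $n+1$ of the sources and leave the others unchanged. Let $k$ minimize $D_k$ among the retained sources, and then move the nodes to their actual positions. Give the added nodes auxiliary diffuse vectors $\bm u_i,\bm v_i$, independent across nodes, with $\bm u_i=\bm v_i$ in the strictly NC class.

Apply Lemma~\ref{lem:null} to $(m_1,\bm u_i)$ and to $(m_2,\bm v_i)$. Call the results $(\bm w,\bm F)$ and $(\bar{\bm w},\bar{\bm F})$; the bar is only a label. In the strictly NC class we take them equal. By \eqref{eq:dims}, $\bm F(z)\bar{\bm F}(z)^T=O(z^{-2M})$ at infinity. So for $|l|\le M-1$, the residues of $z^{M-1+l}\bm F(z)\bar{\bm F}(z)^T$ at the nodes sum to zero. This reads
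\begin{equation}\label{eq:res}
\sum_iz_i^l\big(\ju2\pi l\,\beta_i\bm u_i\bm v_i^T+\bm B_i\big)=\bm0,\qquad |l|\le M-1,
\end{equation}
where
\[
\beta_i=\frac{w_i\bar w_iz_i^{M-2}}{\ju2\pi},\qquad
\bm B_i=(M-1)w_i\bar w_iz_i^{M-2}\bm u_i\bm v_i^T+z_i^{M-1}\big(w_i\bm u_i\bar{\bm F}_i^T+\bar w_i\bm F_i\bm v_i^T\big).
\]
By \eqref{eq:null}, $|\beta_i|\approx D_i^{-2/\alpha}$ and $\nm{\bm B_i}\lesssim D_i^{-2/\alpha}$.

Multiply all $\beta_i$ and $\bm B_i$ by one complex number so that $\beta_k=r_k$. Conjugating \eqref{eq:res} and replacing $l$ by $-l$ shows that it also holds for $\beta_i^*$ and $\bm B_i^*$. We may therefore replace $\beta_i$ and $\bm B_i$ by their real parts. Now
\[
|\beta_i|+\nm{\bm B_i}\lesssim(D_k/D_i)^{2/\alpha}.
\]
By $(\ast)$, this is $\lesssim1$ at the sources. By Lemma~\ref{lem:pad}(ii), it is $\lesssim\nu^{2/\alpha}$ at the added nodes.

Let $\bm g$ move $f_i$ with velocity $\beta_i/r_i$ and $r_i\bm u_i\bm v_i^T$ with velocity $\bm B_i$. We check that this is possible with $\nm{\bm g}\lesssim1$.
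\begin{itemize}
\item In the circular class, $\bm B_i$ is the velocity of $r_i$.
\item In the general NC class, the map $(r_i,\psi_i,\kappa_i)\mapsto r_i\bm v_i$ has derivatives $\lesssim1$. Its Jacobian determinant has modulus $2r_i^2\kappa_i\gtrsim1$ w.h.p.
\item In the strictly NC class, $\bm B_i=\bm u_i\bm c^T+\bm c\bm u_i^T$ for a real $\bm c$. Such matrices are spanned by the derivatives of $r_i\bm u_i\bm u_i^T$ in $r_i$ and $\psi_i$. These derivatives are orthogonal and have norm $\gtrsim1$.
\end{itemize}
Converting from $\psi_i$ to $\phi_i$ costs a factor $O(M)$.

By \eqref{eq:G}, the source terms of \eqref{eq:res} sum to $\bm\Gamma\bm g$. They are cancelled by the terms of the added nodes, which gives the bound. If $K>n$, there are no added nodes and $\bm\Gamma\bm g=\bm0$. The existence of $\bm g$ is a property of $\bm p$ alone, so the auxiliary randomness can be discarded.
\end{proof}

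\subsection{From Local Information to Every Estimator}
Lemma~\ref{lem:tangent} is an infinitesimal statement. To bound all estimators, we follow the direction $\bm g$ for a positive time while keeping track of prior mass. Paths with controlled prior mass are also used in \cite{Wen}, for fixed $K$. Uniformity in $K$ comes from the next lemma, which bounds derivative ratios in the spirit of Smale's point estimates \cite{Smale}.

Let $\zeta_i=p_i$ for a power or a rate, $\zeta_i=e^{\ju2\pi p_i}$ for a frequency, and $\zeta_i=e^{\ju p_i}$ for a phase. Call a vector function of $\bm p$ \emph{regular} if its entries are polynomials of degree $\lesssim1$ in the $\zeta_i$ and in the inverses of the unimodular $\zeta_i$.

\begin{lemma}\label{lem:stable}
If $\bm q$ is regular, then w.h.p.
\[
\nm{\bm q(\bm p')-\bm q(\bm p)}\lesssim\nm{\bm p'-\bm p}\,\nm{\bm q(\bm p)}
\]
for all $\bm p'$ in a ball of radius $\gtrsim1$ around $\bm p$. The constants do not depend on the coefficients of $\bm q$.
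\end{lemma}
\begin{proof}
Multiplying by a unimodular monomial, whose Lipschitz constant is $\lesssim1$, we may assume that $\bm q$ is a polynomial in $\bm\zeta$ of degree $D\lesssim1$.

Consider first a scalar polynomial $q$ in one variable $\zeta_i$. If $|q'|>T|q|$, then $\zeta_i$ is within $D/T$ of a root. This has probability $O(D^2Q^4/T)$.

For a vector polynomial in one variable, let $\bm\omega$ be a standard complex Gaussian vector. At any fixed point, $|\bm\omega^T\bm q'|\ge\nm{\bm q'}/2$ and $|\bm\omega^T\bm q|\le2\nm{\bm q}$ hold together with probability at least $e^{-1/4}-e^{-4}>3/4$. Applying the scalar bound to $\bm\omega^T\bm q$ and using Fubini's theorem gives
\[
\PP\{\nm{\bm q'}>4T\nm{\bm q}\}=O(D^2Q^4/T).
\]

Apply this in each variable to the array $\nabla^a\bm q$ of all derivatives of order $a$, for each $a<D$. We find $\Lambda\lesssim1$ such that w.h.p.\ $\nm{\nabla^{a+1}\bm q}\le\Lambda\nm{\nabla^a\bm q}$ for all $a$, in the Euclidean norm. Taylor's formula now gives $\nm{\bm q(\bm\zeta')-\bm q(\bm\zeta)}\le(e^{\Lambda\nm{\bm\zeta'-\bm\zeta}}-1)\nm{\bm q(\bm\zeta)}$. Since $\nm{\bm\zeta'-\bm\zeta}\le2\pi\nm{\bm p'-\bm p}$, the lemma follows.
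\end{proof}

We now prove (b). Order the coordinates so that $p_1=f_k$, with $k$ from Lemma~\ref{lem:tangent}. Put $\eta=\nu^{2/\alpha}$, or let $\eta>0$ be arbitrary if $\nu=0$. Define
\[
\bm W=\bm\Gamma^T\bm\Gamma+\eta^2\bm I,\qquad \bm\gamma=\mathrm{adj}(\bm W)\bm e_1,\qquad \bm g^\star=\bm\gamma/\gamma_1 .
\]
Since $\bm W\succ0$, we have $\gamma_1>0$, and $\bm g^\star$ is a smooth vector field. At each point it minimizes $\nm{\bm\Gamma\bm g}^2+\eta^2\nm{\bm g}^2$ subject to $g_1=1$. By Lemma~\ref{lem:tangent}, $\nm{\bm g^\star}\lesssim1$ and $\nm{\bm\Gamma\bm g^\star}\lesssim\eta$ at $\bm p$ w.h.p.

The function $\bm G$ is regular, and $\bm W$ has size at most $4K$. Hence $\gamma_1$, $\bm\gamma$, $\bm\Gamma\bm\gamma$ and $\nabla\bm\gamma$ are regular. Apply Lemma~\ref{lem:stable} to all four. On a small enough ball of radius $\gtrsim1$, each of their norms stays within a factor of $2$ of its value at $\bm p$. The lemma also gives $\nm{\nabla\bm\gamma(\bm p)}\lesssim\nm{\bm\gamma(\bm p)}$. Consequently there is a set $\mathcal A\subset\mathcal B$ with $\PP(\mathcal A)\ge1-1/(4Q)$ such that, around each point of $\mathcal A$, a ball of radius $\gtrsim1$ lies in $\mathcal B$ and on it
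\[
\nm{\bm g^\star}+\nm{\nabla\bm g^\star}\lesssim1,\qquad \nm{\bm\Gamma\bm g^\star}\lesssim\eta .
\]
These constants are absolute, and in particular independent of $\eta$.

Let $\Psi_t$ be the flow of $\bm g^\star$. There is $t_0\gtrsim1$ such that, for $0\le t\le t_0$, the map $\Psi_t$ sends $\mathcal A$ injectively into $\mathcal B$. By Liouville's formula we can also ensure that its Jacobian determinant is at least $1/2$ on $\mathcal A$. The map increases $p_1$ by exactly $t$, and changes $\bm G$ by $\lesssim\eta t$.

Write $\PP_{\bm p}$ for the law of the data given $\bm p$. The real covariance of one snapshot is at least $(\sigma^2/2)\bm I$, and it changes by $\lesssim\eta t$ along the flow. For zero-mean Gaussians with covariances $\bm\Sigma_0$ and $\bm\Sigma_1$, the sum of the two Kullback-Leibler divergences is
\[
\tfrac12\mathrm{Tr}\big[(\bm\Sigma_0-\bm\Sigma_1)\bm\Sigma_1^{-1}(\bm\Sigma_0-\bm\Sigma_1)\bm\Sigma_0^{-1}\big]
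\le\tfrac12\nm{\bm\Sigma_0^{-1}}\,\nm{\bm\Sigma_1^{-1}}\,\nm{\bm\Sigma_0-\bm\Sigma_1}_F^2 .
\]
By Pinsker's inequality, the total variation distance between $\PP_{\bm p}$ and $\PP_{\Psi_t\bm p}$ is therefore $\lesssim\sqrt L\,\eta t$ for $\bm p\in\mathcal A$.

Take $I=\lceil8Q\rceil$ and $t_i=3i\epsilon$ for $i=1,\dots,I$. For $C$ large enough, $t_I\le t_0$, and the hypothesis on $L$ makes all these distances at most $1/(4Q)$. If $\nu=0$, we obtain the same bound for any $L$ by choosing $\eta$ small.

Given an estimator, let $\hat f$ be its output closest to the nominal value of $f_k$, represented by the nearest real number modulo one. By separation, an error of at most $\epsilon$ implies $|\hat f-p_1|\le\epsilon$. For $\bm p\in\mathcal A$ and $\bm p'=\Psi_{t_i}\bm p$,
\[
\PP_{\bm p}\{|\hat f-p_1|\le\epsilon\}\le\PP_{\bm p'}\{|\hat f-p_1'+t_i|\le\epsilon\}+\frac1{4Q}.
\]
Integrate over $\mathcal A$, change variables to $\bm p'$, and add the probability of $\mathcal B\setminus\mathcal A$. This gives
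\[
\PP\{|\hat f-p_1|\le\epsilon\}\le2\,\PP\{|\hat f-p_1+t_i|\le\epsilon\}+\frac1{2Q}.
\]
The events on the right are disjoint for different $i$. Averaging over $i$ bounds the left side by $2/I+1/(2Q)\le1/Q$. This proves (b). \hfill$\square$

\section{Conclusion}
For independent Gaussian sources with slightly perturbed parameters, in white noise of known and polynomially bounded power, we have shown that the snapshot cost of harmonic retrieval is $\epsilon^{-2}\nu^{-4/\alpha}$ up to polynomial factors. The index $\alpha\in\{1,3/2,2\}$ measures both the enlargement of the aperture and the reduction of the exponent. Toeplitz-Hankel reconstruction followed by a block pencil attains this cost on any array with complete sum and difference co-arrays. The sharp polynomial factor remains open. So do mixtures of the three classes and the transition between classes when the rates are exponentially close to $0$ or $1$.

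\end{document}
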